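# Strongly Monotone Polynomial Weighted Complementarity Problems on a Cube Have Monotone Linear Models of Size O(log log(1/ε))

Claude

*Autonomous unpublished manuscript*

Abstract—**We study how closely a nonlinear weighted complementarity problem (WCP) can be imitated by a monotone linear one. Fix a polynomial system that defines a strongly monotone mapping on a cube and is nonsingular there. We prove that it can be replaced, with error ε and for all weight vectors at once, by a monotone linear system with O(log log(1/ε)) additional weighted complementarity pairs. This order is optimal for every nonaffine polynomial mapping. If the additional pairs must have weight zero, the optimal order is log(1/ε). Positive weights therefore shrink monotone linear models exponentially. Strong monotonicity cannot be weakened to monotonicity, and the constant, which depends on the problem, can be exponential in the square root of the dimension. We also show that every strongly monotone piecewise affine mapping on a cube has an exact monotone linear model.**

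Index Terms—**weighted complementarity problem, monotone mapping, extended formulation, piecewise linear isometry, lower bound.**

## I. Introduction

The weighted complementarity problem (WCP) is specified by a mapping $G:R^{2n+m}\to R^{n+m}$ and a weight vector $w\in R^n_+$. It asks for a solution of

$$x\ge0,\quad s\ge0,\quad G(x,s,y)=0,\quad xs=w, \tag{1}$$

where products of vectors are taken componentwise. Ordinary complementarity is the case $w=0$. An affine $G$ without free variables gives the linear problem (WLCP)

$$x\ge0,\quad s\ge0,\quad Ax+Bs=t,\quad xs=w, \tag{2}$$

which is called monotone if $A\Delta x+B\Delta s=0$ implies $\langle\Delta x,\Delta s\rangle\ge0$.

Potra [1] introduced weights as a modeling device. He showed that the Fisher market, whose ordinary complementarity formulation is nonlinear, is a monotone WLCP. Interior-point methods [1, 2] and smoothing Newton methods [3] are available for that class, and iteration bounds for related linear problems continue to improve [4, 5]. The nonlinear form (1) has been treated by separate algorithms [6, 7]. In particular, Liu, Zhang and Chen [8] analyze a smoothing Newton method for (1) under a monotonicity condition on the kernel of $G'$.

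Two questions underlie this work. How much more general is the nonlinear problem than the monotone linear one? And is the Fisher market an accident, or do weights give an advantage on a whole class of nonlinear problems?

Both questions are easy if monotonicity is given up. Piecewise linear systems can be written as linear complementarity problems [9], and the identity $1/t-1/(t+1)=1/(t^2+t)$ lets three weighted pairs square a number exactly. The difficulty is to keep the enlarged linear system monotone, as the algorithms require.

The closest results we know concern conic formulations. Ben-Tal and Nemirovski [10] approximate a second-order cone of fixed dimension by a lifted polyhedron of size $O(\log(1/\varepsilon))$. Juditsky and Nemirovski [11] convert monotone variational inequalities into conic programs when the operator has a conic representation. To our knowledge, no construction preserving monotonicity was known for general strongly monotone polynomial mappings, and the effect of weights on the size of a model had not been determined.

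We answer both questions for strongly monotone polynomial problems on a cube. The size of a model means the number of complementarity pairs that it adds.

1) Under a strict form of the condition in [8], each fixed polynomial WCP has monotone linear models of accuracy $\varepsilon$ and size $O(\log\log(1/\varepsilon))$ (Theorem 2). One model serves every $w$ whose solution lies suitably inside the cube (Theorem 3).

2) For every nonaffine, strongly monotone polynomial mapping, the least size is $\Theta(\log\log(1/\varepsilon))$ with weights and $\Theta(\log(1/\varepsilon))$ without them (Theorems 2, 4 and 5).

3) The restrictions are needed. A quadratic mapping that is monotone, but not strongly monotone, requires size $\Omega(\log(1/\varepsilon))$ even with weights (Theorem 6). The constant in 1) can be as large as $2^{\Omega(\sqrt n)}$ (Theorem 7). For sums of mappings from a fixed finite family, the size is nearly linear in the number of terms (Corollary 1).

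These results concern the size of models with real coefficients. We do not bound the time needed to construct them.

Section II introduces models and certificates and treats piecewise affine mappings. Section III gives the construction, and Section IV proves the lower bounds. Section V works out an example, and Section VI concludes.

## II. Preliminaries

Throughout, $\Omega\subset R^n$ is a closed cube, norms are Euclidean unless marked otherwise, and $0<\varepsilon\le1/4$.

**Assumption 1.** $G$ is polynomial, and $Z=(F,Y):\Omega\to R^{n+m}$ is a continuous mapping with $G(x,F(x),Y(x))=0$. At each of these points, $\mathrm{Rank}(G'_y)=m$, and

$$G'_x\Delta x+G'_s\Delta s+G'_y\Delta y=0,\qquad(\Delta x,\Delta s)\ne0$$

implies $\langle\Delta x,\Delta s\rangle>0$.

Taking $\Delta x=0$ shows that the square matrix $G'_z=(G'_s,G'_y)$ is nonsingular. Hence $Z$ is analytic. By compactness there is $\mu>0$ with

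$$\langle d,F'(x)d\rangle\ge\mu\|d\|^2\qquad(x\in\Omega,\ d\in R^n). \tag{3}$$

Every polynomial mapping satisfying (3) is covered, with $G=F(x)-s$. The Jacobian need not be symmetric.

**Definition 1.** A *model of size $N$* consists of weights $\omega\in R^N_+$ and an affine space $\mathcal L$ of points $(x,s,p,q)\in R^{2n+2N}$. The space has dimension $n+N$, and its directions satisfy

$$\langle\Delta x,\Delta s\rangle+\langle\Delta p,\Delta q\rangle\ge0. \tag{4}$$

The *relation* of the model is

$$T=\{(x,s):\ (x,s,p,q)\in\mathcal L\text{ for some }p,q\ge0\text{ with }pq=\omega\}.$$

The model is *$\varepsilon$-accurate* for $F$ if for each $x\in\Omega$ there is $(x,s)\in T$ with $\|s-F(x)\|\le\varepsilon$.

For every $w\ge0$, a model gives a monotone WLCP of dimension $n+N$:

$$(x,s,p,q)\in\mathcal L,\quad x,s,p,q\ge0,\quad xs=w,\quad pq=\omega. \tag{5}$$

Nonnegative numbers with $pq=p'q'$ satisfy

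$$(p-p')(q-q')\le0. \tag{6}$$

By (4) and (6), $T$ is a monotone relation.

We build models from certificates. For a function $f$ on a set $X$, let $\Delta f$ denote the function $f(a)-f(b)$ on $X\times X$. A *pair* consists of two functions $p,q:X\to R_+$ whose product is constant. That constant is its *weight*. For functions $K,K'$ on $X\times X$, we write $K\succeq K'$ *with $N$ pairs* if

$$K-K'=\|\Delta g\|^2-\sum_{i=1}^N\Delta p_i\,\Delta q_i \tag{7}$$

for some pairs $(p_i,q_i)$ and some mapping $g$ into a Euclidean space. By (6), every term on the right is nonnegative.

Certificates can be added, multiplied by positive constants, and composed with any mapping into $X$. A positive semidefinite quadratic form in finitely many differences is $\succeq0$ with no pairs. Similar quadratic certificates are used to bound Lipschitz constants of neural networks [12, 13].

**Lemma 1.**

1) Suppose that $\langle\Delta x,\Delta\tilde F\rangle\succeq0$ on $\Omega$ with $N$ pairs. Then some model of size $N$, with the same weights, has a relation containing the graph of $\tilde F$. If $\tilde F$ is continuous, the relation coincides with the graph over the interior of $\Omega$.

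2) If a model of size $N$ is $\varepsilon$-accurate for $F$, there are $\tilde F$ with $\|\tilde F-F\|\le\varepsilon$, pairs $(p_i,q_i)$ of weights $\omega_i$, and $g:\Omega\to R^{n+N}$ such that

$$\tilde K:=\langle\Delta x,\Delta\tilde F\rangle=\|\Delta g\|^2-\sum_{i=1}^N\Delta p_i\,\Delta q_i. \tag{8}$$

*Proof.* 1) The quadratic form $\langle x,s\rangle+\langle p,q\rangle-\|g\|^2$ vanishes on all differences of the points $(x,\tilde F(x),p(x),q(x),g(x))$. By polarization it vanishes on their span. So the affine hull of the points $(x,\tilde F(x),p(x),q(x))$ satisfies (4).

With $u=(\Delta x,\Delta p)$ and $v=(\Delta s,\Delta q)$, inequality (4) reads $\|u-v\|\le\|u+v\|$. Thus $u+v\mapsto u-v$ is a nonexpansive linear mapping on a subspace of $R^{n+N}$. Extend it by zero on the orthogonal complement. This enlarges the affine hull to dimension $n+N$ and preserves (4).

If $(x,s)\in T$ and $x$ is interior, monotonicity gives $\langle\tilde F(x+\tau d)-s,d\rangle\ge0$ for every $d$ and all small $\tau>0$. Continuity then yields $s=\tilde F(x)$.

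2) For each $x$, select a point of $\mathcal L$ as in Definition 1. The form (4) is a sum of at most $n+N$ squares of linear forms on the directions of $\mathcal L$. This gives (8). ∎

A mapping $f:R^k\to R^l$ has *gain $\gamma$* if $\gamma^2\|\Delta x\|^2\succeq\|\Delta f\|^2$. It is then $\gamma$-Lipschitz. An affine mapping has the norm of its linear part as a gain, with no pairs. Gains multiply under composition, and their squares add when mappings are stacked. In both cases the numbers of pairs add.

The basic nonlinear example is the square root found in smoothing functions, $\rho(t)=\sqrt{t^2+c^2}$. The functions $p=\rho+t$ and $q=\rho-t$ form a pair of weight $c^2$, and

$$(\Delta t)^2-(\Delta\rho)^2=-\Delta p\,\Delta q. \tag{9}$$

So $\rho$ has gain 1. The case $c=0$ shows that $|t|$, and hence the maximum and minimum of two numbers, have bounded gain with one pair of weight zero.

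We treat two settings together. Put $\ell(\varepsilon)=\log_2\log_2(1/\varepsilon)$ when arbitrary weights are allowed, and $\ell(\varepsilon)=\log_2(1/\varepsilon)$ when all weights must be zero.

**Lemma 2.** There is $S:R\to R$ of gain 4, with $O(\ell(\varepsilon))$ pairs, such that $|S(t)-t^2|\le\varepsilon$ on $[-1,1]$.

*Proof.* Let $c_k=2^{-k}$, $t_0=t$ and

$$t_{k+1}=\sqrt{t_k^2+c_k^2}-c_k,\qquad S(t)=\sum_{k=0}^{N-1}2c_kt_{k+1}. \tag{10}$$

Since $t_k^2=t_{k+1}^2+2c_kt_{k+1}$, we have $t^2-S(t)=t_N^2$. The ratios $r_k=|t_k|/c_k$ satisfy

$$r_{k+1}=2\left(\sqrt{1+r_k^2}-1\right)\le r_k^2,$$

and $r_1\le5/6$ when $|t|\le1$. Therefore $t_N^2\le(5/6)^{2^N}$.

The numbers $c_k/2$ sum to less than 1, so $(\Delta S)^2\preceq16\sum_k(c_k/2)(\Delta t_{k+1})^2$. By (9), each $(\Delta t_{k+1})^2\preceq(\Delta t)^2$, and all these certificates draw on the same $N$ pairs. Hence $S$ has gain 4 with $N$ pairs.

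For weight zero we use the folding idea of [10, 14]. Set $t_{k+1}=|t_k|-c_k/2$ and $S=\sum_{k<N}(c_kt_{k+1}+c_k^2/4)$. For $|t|\le1$ we have $|t_k|\le c_k$ and $t^2-S=t_N^2\le4^{-N}$. The gain is bounded as before. ∎

Doubly exponential accuracy through composition also occurs in rational approximation [15]. What matters in Lemma 2 is that the gain stays bounded as $\varepsilon\to0$.

**Lemma 3.** Fix a bounded set $X\subset R^k$ and a family of polynomial mappings $P:R^k\to R^l$ with bounded degrees and coefficients. There are $\gamma$ and $C$ such that, for every $P$ and $\varepsilon$, some $\tilde P:R^k\to R^l$ has gain $\gamma$ with at most $C\ell(\varepsilon)$ pairs and satisfies $\|\tilde P-P\|\le\varepsilon$ on $X$.

*Proof.* Since $4ab=(a+b)^2-(a-b)^2$, one fixed sequence of affine operations and squarings computes all the monomials needed. Let $M$ bound its intermediate values on $X$. Replace each squaring by $M^2S(t/M)$, where $S$ comes from Lemma 2 with accuracy $\delta$.

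Each replacement has gain $4M$ and turns an input error $e$ into an error of at most $4Me+M^2\delta$. The resulting mapping therefore has bounded gain and error $O(\delta)$. Compose it with the coefficient matrix of $P$, and take $\delta$ to be a small fixed multiple of $\varepsilon$. ∎

We also need the folding theorem of Zalgaller [16], extended to all dimensions by Krat [17]; see also [18].

**Lemma 4** ([16–18]). Let each simplex of a finite simplicial complex carry a Euclidean metric, with agreement on common faces. Then there are a finite subdivision and a continuous mapping into a Euclidean space that is affine and distance preserving on each simplex of the subdivision.

The *hat function* of a vertex of a triangulation is affine on each simplex, equals 1 at that vertex, and vanishes at the other vertices.

**Theorem 1.** Let $E:\Omega\to R^n$ and $f:\Omega\to R^l$ be affine on each simplex of a triangulation of $\Omega$. Suppose that

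$$K=\langle\Delta x,\Delta E\rangle-\|\Delta f\|^2$$

is positive at any two distinct points of a common simplex. Then $K\succeq0$ with finitely many pairs, all of weight zero. In particular, every continuous, strongly monotone, piecewise affine mapping on $\Omega$ has an exact model with zero weights.

*Proof.* On each simplex $\sqrt K$ is a Euclidean metric, and these metrics agree on common faces. Lemma 4 gives a subdivision and a piecewise affine $g$ such that $D=K-\|\Delta g\|^2$ vanishes within each simplex of the subdivision.

We claim that $D\ge0$ everywhere. The segment $b+\tau(a-b)$, $0\le\tau\le1$, splits into finitely many pieces, each lying in a simplex. On each piece,

$$\left\langle a-b,\frac{dE}{d\tau}\right\rangle=\left\|\frac{d(f,g)}{d\tau}\right\|^2.$$

Integration and the Cauchy–Schwarz inequality give $D(a,b)\ge0$.

Let $\psi_v$ be the hat functions of the subdivision. Because $\sum_v\Delta\psi_v=0$, any two functions $\alpha,\beta$ in their span satisfy

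$$\Delta\alpha\,\Delta\beta=-\sum_{\{v,v'\}}(\alpha(v)-\alpha(v'))(\beta(v)-\beta(v'))\,\Delta\psi_v\,\Delta\psi_{v'}.$$

Applying this to the components of $x$, $E$, $f$ and $g$ gives

$$D=-\sum_{\{v,v'\}}D(v,v')\,\Delta\psi_v\,\Delta\psi_{v'}.$$

If $v$ and $v'$ share a simplex, then $D(v,v')=0$. Otherwise $\psi_v\psi_{v'}=0$, so $D(v,v')\psi_v$ and $\psi_{v'}$ form a pair of weight zero. This proves $K\succeq0$. For the last assertion, take $f=0$ and apply Lemma 1. ∎

## III. A Monotone Linearization Method

Lemma 3 alone would handle $F(x)+\lambda x$ for large $\lambda$. To handle $F$ itself, we split it into a piecewise affine part and a remainder of small gain. The mesh used for the splitting does not depend on $\varepsilon$.

Let Assumption 1 hold. Divide $\Omega$ into cubes of side $h\le1$ and take the Freudenthal triangulation. The vertices of each simplex are obtained from a grid point by increasing the coordinates by $h$, one at a time. We use the following notation.

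- $\varphi_a$ is the hat function of the vertex $a$, and $F_h=\sum_a\varphi_aF(a)$.
- $V(a)$ is the set of vertices sharing a simplex with $a$, including $a$. It has at most $3^n$ elements.
- The *color* of $a$ is the sum of its integer grid coordinates modulo $n+1$. Distinct vertices $a,b$ of the same color share no simplex, so $\varphi_a\varphi_b=0$.

For $\|\xi\|_\infty\le1$ with $a+h\xi\in\Omega$, define $\eta_a(\xi)$ by

$$Z(a+h\xi)=Z(a)+hZ'(a)\xi+h^2\eta_a(\xi). \tag{11}$$

Taylor's theorem gives $\|\eta_a\|\le\kappa$, with $\kappa>0$ independent of $a$ and $h$. Substitute (11) into $G=0$. The terms of orders 0 and 1 in $h$ vanish. Multiplying by $h^{-2}(G'_z)^{-1}$ gives

$$\eta_a=P_a(\xi)+hQ_a(\xi,\eta_a), \tag{12}$$

where $P_a$ and $Q_a$ are polynomials whose degrees and coefficients are bounded independently of $a$ and $h$. Let $\gamma$ be a gain supplied by Lemma 3 for these polynomials on the set $\|\xi\|_\infty\le1$, $\|\eta\|\le\kappa$.

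**Algorithm 1.**

**Step 0.** Choose the mesh $h\le\min\{1,1/(2\gamma)\}$. Set $\delta=\varepsilon/(4\sqrt n)$.

**Step 1.** For each vertex $a$, take $\tilde P_a$ and $\tilde Q_a$ from Lemma 3 with accuracy $\delta$. Define $\tilde\eta_a$ on $R^n$ by

$$\tilde\eta_a=\tilde P_a(\xi)+h\tilde Q_a(\xi,\tilde\eta_a). \tag{13}$$

Let $r_a$ and $\tilde r_a$ consist of the first $n$ components of $\eta_a$ and $\tilde\eta_a$.

**Step 2.** On $\Omega$, set

$$e_a=\tilde r_a\Big(\sum_{b\in V(a)}\varphi_b\,\frac{b-a}{h}\Big)-\sum_{b\in V(a)}\varphi_b\,r_a\Big(\frac{b-a}{h}\Big).$$

**Step 3.** With all operations taken componentwise, set

$$U_a=\min\{\max\{e_a+2\kappa,0\},\ 4\kappa(n+1)\varphi_a\},\qquad W_j=\sum_{a\text{ of color }j}U_a.$$

**Step 4.** Return $\tilde F=F_h+h^2(\max_jW_j-2\kappa)$.

**Remark 1.**

1) The right side of (13) is a contraction in $\tilde\eta_a$, so Step 1 is well-defined.

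2) Equation (13) is never solved by iteration. It is kept as an implicit relation, so an implicit mapping costs no more, in order of magnitude, than a polynomial one.

**Theorem 2.** Let Assumption 1 hold. There are $h$ and $C$, depending only on $G$, $Z$ and $\Omega$, with the following property. For every $\varepsilon$, the mapping $\tilde F$ is continuous, satisfies $\|\tilde F-F\|\le\varepsilon$ on $\Omega$, and has its graph in the relation of a model of size at most $C\ell(\varepsilon)$.

Thus $F$ has $\varepsilon$-accurate models of size $O(\log\log(1/\varepsilon))$, and $\varepsilon$-accurate models with zero weights of size $O(\log(1/\varepsilon))$.

*Proof.* We first estimate the error. Subtracting (12) from (13) gives

$$\|\tilde\eta_a-\eta_a\|\le2\delta+\tfrac12\|\tilde\eta_a-\eta_a\|,$$

so $\|\tilde r_a-r_a\|\le4\delta$.

Let $e=(F-F_h)/h^2$, and consider a point $x$ with $\varphi_a(x)>0$. There the argument of $\tilde r_a$ in Step 2 equals $(x-a)/h$. Interpolation reproduces affine mappings, so the formula in Step 2, with $r_a$ in place of $\tilde r_a$, gives exactly $e(x)$. Hence $\|e(x)\|\le2\kappa$ and $\|e_a(x)-e(x)\|\le4\delta$.

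It follows that $U_a\le e+2\kappa+4\delta$ on $\Omega$ for every $a$. At each point some vertex has $\varphi_a\ge1/(n+1)$, and for that vertex $U_a\ge e+2\kappa-4\delta$. At most one term of each $W_j$ is nonzero at a given point, so $\max_jW_j=\max_aU_a$. Therefore $\|\tilde F-F\|\le4\sqrt n\,\delta h^2\le\varepsilon$.

Next we construct the certificate. The constants $C_1,C_2,C_3$ below are independent of $h$ and $\varepsilon$. From (13),

$$\|\Delta\tilde\eta_a\|^2\preceq2\|\Delta\tilde P_a\|^2+2h^2\|\Delta\tilde Q_a\|^2\preceq\left(2\gamma^2+\tfrac12\right)\|\Delta\xi\|^2+\tfrac12\|\Delta\tilde\eta_a\|^2.$$

Thus $\tilde\eta_a$ has gain $\sqrt{4\gamma^2+1}$ with $O(\ell(\varepsilon))$ pairs. Consequently $U_a$, as a function of $(\varphi_b)_{b\in V(a)}$, has a gain independent of $a$, $h$ and $\varepsilon$, again with $O(\ell(\varepsilon))$ pairs. In particular, $\tilde F$ is continuous.

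For distinct $a,b$ of the same color, corresponding components of $U_a$ and $U_b$ form a pair of weight zero. Summing over vertices of color $j$, we get

$$\sum_a\|\Delta U_a\|^2-\|\Delta W_j\|^2=-\sum_{a\ne b}\langle\Delta U_a,\Delta U_b\rangle\succeq0.$$

The maximum of $n+1$ vectors has bounded gain. So the remainder $H=\tilde F-F_h$ satisfies

$$\|\Delta H\|^2\preceq C_1h^4\sum_j\|\Delta W_j\|^2\preceq C_1h^4\sum_a\|\Delta U_a\|^2\preceq C_2h^4\sum_b(\Delta\varphi_b)^2.$$

The expression $\langle\Delta x,\Delta H\rangle+\frac\mu4\|\Delta x\|^2+\frac1\mu\|\Delta H\|^2$ is a square. Hence

$$\langle\Delta x,\Delta\tilde F\rangle\succeq K_h:=\langle\Delta x,\Delta F_h\rangle-\frac\mu4\|\Delta x\|^2-\frac{C_2h^4}{\mu}\sum_b(\Delta\varphi_b)^2. \tag{14}$$

On a simplex, the columns of $F'_h$ are difference quotients of $F$ along edges. So $F'_h$ is within $O(h)$ of the value of $F'$ at a vertex. Also $\sum_b(\Delta\varphi_b)^2=O(h^{-2})\|\Delta x\|^2$ there. By (3), within each simplex,

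$$K_h\ge\left(\tfrac34\mu-C_3h\right)\|\Delta x\|^2.$$

Fix $h$ so that this coefficient is positive. Theorem 1 gives $K_h\succeq0$ with zero-weight pairs. Their number is independent of $\varepsilon$, because $K_h$ is. Together with (14), this yields $\langle\Delta x,\Delta\tilde F\rangle\succeq0$ with $O(\ell(\varepsilon))$ pairs. Lemma 1 completes the proof. ∎

The model does not involve $w$. We now show that it reproduces the solutions of (1).

**Theorem 3.** Let Assumption 1 hold, let $w\ge0$, and let $(x^*,F(x^*),Y(x^*))$ solve (1). Suppose that

$$X=\{x\ge0:\|x-x^*\|\le\varrho\}\subset\Omega$$

for some $\varrho>\varepsilon/\mu$. Then the WLCP (5) for the model of Theorem 2 is solvable, and each of its solutions satisfies $\|x-x^*\|\le\varepsilon/\mu$.

*Proof.* For $u\in\Omega$, (3) and $\|\tilde F-F\|\le\varepsilon$ show that

$$\langle\tilde F(u)-F(x^*),u-x^*\rangle\le0\quad\Longrightarrow\quad\|u-x^*\|\le\varepsilon/\mu. \tag{15}$$

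Put $\beta(u)=-\sum_{w_i>0}w_i\log u_i$. The conditions $x,s\ge0$ and $xs=w$ hold exactly when $x$ minimizes $\langle s,u\rangle+\beta(u)$ over $u\ge0$.

The mapping that sends $x\in X$ to the minimizer of $\frac12\|u-x+\tilde F(x)\|^2+\beta(u)$ over $X$ is continuous. By Brouwer's theorem it has a fixed point $\tilde x$, and $\tilde x$ minimizes $\langle\tilde F(\tilde x),u\rangle+\beta(u)$ over $X$. Adding the optimality inequalities of $\tilde x$ and $x^*$ gives the hypothesis of (15) at $u=\tilde x$. So the ball constraint is inactive, and $\tilde x$ is a minimizer over the whole orthant. Thus $(\tilde x,\tilde F(\tilde x))$ extends to a solution of (5).

Now suppose that a solution of (5) has $\|x-x^*\|>\varepsilon/\mu$. Choose $u\in X$ strictly between $x^*$ and $x$ with $\|u-x^*\|>\varepsilon/\mu$. Monotonicity of $T$ and (6) give

$$\langle s-\tilde F(u),x-u\rangle\ge0,\qquad\langle s-F(x^*),x-x^*\rangle\le0.$$

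Both $x-u$ and $x-x^*$ are positive multiples of $u-x^*$. So the hypothesis of (15) holds, a contradiction. ∎

**Corollary 1.**

1) Fix a finite family of mappings, each satisfying Assumption 1 on its own cube. Let

$$F(x)=Mx+b+\sum_{j=1}^rA_j^TF_j(A_jx+b_j),$$

where $M$ is positive semidefinite, each $F_j$ belongs to the family, $\|A_j\|\le1$, and $A_j\Omega+b_j$ lies in the cube of $F_j$. Then $F$ has an $\varepsilon$-accurate model of size $O(r\log\log(r/\varepsilon))$. The constant depends only on the family.

2) Every continuous monotone mapping on $\Omega$ has an $\varepsilon$-accurate model of finite size.

*Proof.* For 1), approximate each $F_j$ to accuracy $\varepsilon/r$, substitute $A_jx+b_j$ into its certificate, and add. For 2), compose $F$ with a slight shrinking of $\Omega$ toward its center, mollify, and add a small positive multiple of $x$. The result is smooth and strongly monotone. Its interpolant on a fine Freudenthal triangulation satisfies Theorem 1. ∎

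## IV. Optimality Properties

In Theorems 4–6, the positive constants $C$ and $c$ depend only on $F$ and $\Omega$, and may change from line to line.

**Theorem 4.** Let $F$ be twice continuously differentiable and not affine on $\Omega$. Every $\varepsilon$-accurate model with zero weights has size $N\ge\frac12\log_2(1/\varepsilon)-C$.

*Proof.* Choosing $p_i=0$ or $q_i=0$ for each $i$ writes $T$ as a union of $2^N$ convex polyhedra. We may discard those whose projection to the $x$-space has measure zero. The direction space of each remaining polyhedron is monotone and projects onto $R^n$. It therefore contains no vector $(0,d)$ with $d\ne0$. So the polyhedron lies in the graph of an affine mapping.

Choose a ball in $\Omega$ on which a second directional derivative of some component $F_j$ stays away from zero. On each chord in that direction, an affine function is within $\varepsilon$ of $F_j$ on a set of length at most $C\sqrt\varepsilon$. By Fubini's theorem, the volume of the ball is at most $2^NC\sqrt\varepsilon$. ∎

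With weights there are no affine pieces to count. We use complex solutions instead. Inequality (17) below is related to the known reality of the central curve in linear programming [19].

**Theorem 5.** Let $F$ be a polynomial mapping of degree $k\ge2$. Every $\varepsilon$-accurate model has size

$$N\ge\log_2\log_2(1/\varepsilon)-C.$$

In particular, $F$ has no exact model.

*Proof.* We first find $x^0\in\mathbb C^n$ with

$$\langle\operatorname{Im}x^0,\operatorname{Im}F(x^0)\rangle<0. \tag{16}$$

If there were none, scaling would give $\langle\operatorname{Im}x,\operatorname{Im}H(x)\rangle\ge0$ for the leading homogeneous part $H$ of $F$. Replacing $x$ by $e^{i\theta}x$ gives

$$\operatorname{Re}\big(e^{i(k-1)\theta}\bar x^TH(x)\big)-\operatorname{Re}\big(e^{i(k+1)\theta}x^TH(x)\big)\ge0.$$

The left side has mean zero in $\theta$, so it vanishes. Hence $\bar x^TH(x)\equiv0$. Differentiating in $\bar x$ gives $H=0$, a contradiction.

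Apply the same orthogonal transformation to $x$ and $s$, so that $\operatorname{Im}x^0$ is a positive multiple of the first unit vector. The image of $\Omega$ still contains a cube. Write $x=(\tau,a)$ and $x^0=(\tau_0,a_0)$, where $a_0\in R^{n-1}$. If $n=1$, the variable $a$ is absent. Put

$$\mathcal U=\{(\tau,\sigma)\in\mathbb C^2:\operatorname{Im}\tau>0,\ \operatorname{Im}\sigma<0\}.$$

By (16), there are $r>0$ and a real cube $J$ around $a_0$ such that, for all $a\in J$, the ball of radius $r$ around $\zeta_a=(\tau_0,F_1(\tau_0,a))$ lies in $\mathcal U$.

Next we attach a polynomial to the model. Let $\mathcal V$ consist of the points in the complexification of $\mathcal L$ with $pq=\omega$. The imaginary part of such a point is a direction of $\mathcal L$. Also $p_iq_i=\omega_i\ge0$ implies $\operatorname{Im}p_i\operatorname{Im}q_i\le0$. So (4) gives

$$\langle\operatorname{Im}x,\operatorname{Im}s\rangle\ge0\quad\text{on }\mathcal V. \tag{17}$$

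Let $\mathcal W\subset\mathbb C^{n+1}$ be the projection of $\mathcal V$ to the coordinates $(x,s_1)$. It is a constructible set. By (17), it omits every $(\tau,a,\sigma)$ with $a$ real and $(\tau,\sigma)\in\mathcal U$. These points are Zariski dense, so $\dim\mathcal W\le n$.

Let $P$ be the product of the irreducible polynomials that define the $n$-dimensional components of the closure of $\mathcal W$. Normalize $P$ so that its largest coefficient has modulus 1. The Bézout inequality, and the fact that linear projection does not increase degree [20], give $\deg P\le D:=2^N$. The sets $\mathcal W$ and $\{P=0\}$ agree outside a variety $\Sigma$ of dimension at most $n-1$. This has two consequences.

(a) For almost every $x\in\Omega$, there is $\sigma$ with $P(x,\sigma)=0$ and $|\sigma-F_1(x)|\le\varepsilon$.

(b) For almost every real $a$, the polynomial $P_a(\tau,\sigma)=P(\tau,a,\sigma)$ has no zero in $\mathcal U$. Indeed, $\Sigma$ has finitely many points over almost every $a$, and a polynomial on $\mathbb C^2$ has no isolated zeros.

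We use a standard estimate for polynomials of degree $O(D)$ in a fixed number of variables. The largest coefficient and the maximum modulus on a fixed real cube agree within a factor $C^D$.

By (a) and continuity, $|P(x,F_1(x))|\le C^D\varepsilon$ on $\Omega$. This polynomial in $x$ has degree at most $kD$. Its coefficients are therefore at most $C^D\varepsilon$, and

$$|P_a(\zeta_a)|\le C^D\varepsilon\qquad(a\in J). \tag{18}$$

By the same estimate, some coefficient of $P_a$ has modulus at least $C^{-D}$ on an open subset of $J$. Choose $a$ in that subset satisfying (b). Factoring $P_a$ on complex lines through $\zeta_a$ gives

$$|P_a(\zeta)|\le(1+\|\zeta-\zeta_a\|/r)^D\,|P_a(\zeta_a)|\qquad(\zeta\in\mathbb C^2).$$

Cauchy's estimate on the unit bidisc now yields $|P_a(\zeta_a)|\ge C^{-D}$. Comparing with (18), we obtain $\varepsilon\ge C^{-2^N}$. ∎

The next example shows that the strict inequality in Assumption 1 is needed. Up to a constant, it is the KKT mapping of a quadratic constraint with multiplier $x_1$.

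**Theorem 6.** The mapping $F(x)=(-x_2^2,\ 2x_1x_2)$ is monotone on $\Omega=[1,9]^2$. Every $\varepsilon$-accurate model for it has size $N\ge\frac16\log_2(1/\varepsilon)-C$.

*Proof.* Direct calculation gives

$$\langle x-x',F(x)-F(x')\rangle=(x_1+x'_1)(x_2-x'_2)^2.$$

The function $\tilde K$ in (8) differs from this by at most $2\varepsilon\|x-x'\|$. Call a pair *heavy* if $\omega_i\ge64\varepsilon$, and *light* otherwise.

Consider the points $(9,1+j2^{-N})$ for $0\le j\le2^N$. Between any two of them, $\tilde K\le20$. For a light pair $(p,q)$ of weight $\omega$, let $p^*$ and $q^*$ be its maxima over these points. Evaluating $-\Delta p\,\Delta q$ at the two maximizers gives $p^*q^*\le20+2\omega$. Thus at each point $(pq^*)(qp^*)\le C\varepsilon$, and one of the two factors is at most $C\sqrt\varepsilon$. Record which one, for every light pair.

Two of the points, $v=(9,t)$ and $v'=(9,t')$, have the same record. Put $\tau=|t-t'|\in[2^{-N},1]$. Each light pair contributes at most $p(v)q(v')+p(v')q(v)\le C\sqrt\varepsilon$ to $\tilde K(v,v')$.

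For a heavy pair, $-\Delta p\,\Delta q=\omega\,\sigma(\Delta\log p)^2$, where $\sigma(\alpha)=2\sinh(|\alpha|/2)\ge|\alpha|$. Define $d\ge0$ by

$$d^2=\|\Delta g\|^2+\sum_{i\text{ heavy}}\omega_i\,\sigma(\Delta\log p_i)^2\le\tilde K.$$

Let $u=(1,t)$ and $u'=(1,t')$. Then $d(u,v)$ and $d(u',v')$ are at most $4\sqrt\varepsilon$. So for a heavy pair, $\log p_i$ changes by at most $1/2$ from $u$ to $v$, and likewise from $u'$ to $v'$.

The addition formula for $\sinh$ gives $\sigma(\alpha+\eta)\le2\sigma(\alpha)+2|\eta|$ for $|\eta|\le1$. Minkowski's inequality then yields

$$d(v,v')\le2\big[d(u,u')+d(u,v)+d(u',v')\big]\le2\sqrt{2\tau^2+2\varepsilon}+16\sqrt\varepsilon.$$

Consequently,

$$18\tau^2-2\varepsilon\le\tilde K(v,v')\le8\tau^2+C(N+1)\sqrt\varepsilon.$$

Since $\tau\ge2^{-N}$ and $N+1\le2^N$, we conclude that $8^N\ge c/\sqrt\varepsilon$. ∎

Finally, we consider the dimension. The argument adapts the approach of Braun, Fiorini, Pokutta and Steurer [21] to lower bounds for linear programs.

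It uses Razborov's lemma [22]. Let $k=4l-1$, and for $j=0,1$ let $\nu_j$ be the uniform distribution on pairs of $l$-subsets of $\{1,\dots,k\}$ with exactly $j$ common elements. There is an absolute constant $c>0$ such that, for large $k$, every product set $\mathcal R$ satisfies

$$\nu_1(\mathcal R)\ge c\,\nu_0(\mathcal R)-2^{-ck}. \tag{19}$$

**Theorem 7.** For infinitely many $n$, there is a quadratic $G$ satisfying Assumption 1 on $[-2,2]^n$, with $1/\mu$ and $\|F'\|$ bounded by a polynomial in $n$, for which every $(1/n)$-accurate model has size $2^{\Omega(\sqrt n)}$.

*Proof.* Let $k=4l-1$ and $\delta=k^{-3}$. Identify $R^n$ with the symmetric matrices of order $k+1$, using the standard orthonormal basis for the trace inner product. Put

$$G(X,S)=\delta S^2-\tfrac12(XS+SX)-\delta^3I,\qquad F(X)=\frac{X-\sqrt{X^2+4\delta^4I}}{2\delta}.$$

Then $G(X,F(X))=0$. The derivative $G'_S$ is nonsingular because $2\delta F(X)-X$ is negative definite.

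The mapping $F$ is the inverse of $S\mapsto\delta S-\delta^3S^{-1}$ on the negative definite matrices. The derivative of the latter is $E\mapsto\delta E+\delta^3S^{-1}ES^{-1}$, which is symmetric with eigenvalues at least $\delta$. Its norm is polynomially bounded over the cube, because $\|F(X)^{-1}\|$ is. This proves Assumption 1 and the stated bounds.

For $a,b\in\{0,1\}^k$, let $\alpha=(1,-a)$, $\beta=(1,b)$, $X_a=\alpha\alpha^T$ and $X'_b=-\delta\beta\beta^T$. These points lie in the cube. In the spectral norm, $F(X_a)$ is within $\delta$ of $0$, and $F(X'_b)$ is within $\delta$ of $-\beta\beta^T$. So for a $(1/n)$-accurate model, (8) satisfies

$$\tilde K(X_a,X'_b)=(1-a^Tb)^2+O(1/k). \tag{20}$$

Between any two of these points, $\tilde K\le\Lambda$ for some $\Lambda=O(k^2)$.

By (8), $\tilde K$ is a sum of $M=n+2N$ nonnegative terms of the form $\Delta f\,\Delta\hat f$. On our finite set of points, a maximizer of $f+\hat f$ maximizes both functions, and likewise for a minimizer. So the product of their oscillations is at most $\Lambda$.

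Put $L=\lceil kM\Lambda\rceil$. For each term, split the points $X_a$ into at most $L^2$ classes, on which $f$ and $\hat f$ vary by at most $1/L$ of their oscillations. Replacing $X_a$ by a representative of its class changes the term by at most $2\Lambda/L$. Thus, with a further error $O(1/k)$, the matrix (20) is a sum of at most $ML^2$ products $u(a)v(b)$, where $u$ is an indicator function and $0\le v\le\Lambda$.

Each product is the integral, over $\theta\in[0,\Lambda]$, of the indicator of $\{u=1\}\times\{v>\theta\}$. Applying (19) and summing gives

$$O(1/k)\ge c\,(1-O(1/k))-ML^2\Lambda\,2^{-ck}.$$

Hence $M=2^{\Omega(k)}$. Since $n=\Theta(k^2)$, the result follows. ∎

## V. A Numerical Example

For $F(x)=4x+x^2$ on $[-1,1]$, no triangulation is needed. With $c_k=2^{-k}$ and free parameters $t_0,\dots,t_N$, define $\mathcal L$ and $\omega$ by

$$x=t_0,\qquad s=4t_0+\sum_{k=0}^{N-1}2c_kt_{k+1},$$

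$$p_k=2c_k(t_{k+1}+c_k+t_k),\quad q_k=t_{k+1}+c_k-t_k,\quad\omega_k=2c_k^3\qquad(0\le k<N).$$

The form (4) equals

$$\sum_{k<N}c_k(\Delta t_0+\Delta t_{k+1})^2+2c_N\big((\Delta t_0)^2+(\Delta t_N)^2\big)\ge0,$$

so this is a model. The conditions $p,q\ge0$ and $pq=\omega$ reproduce (10). The error is therefore $t_N^2$, and it is largest at $|x|=1$.

An affine function is within $\varepsilon$ of $F$ on a set of length at most $2\sqrt{2\varepsilon}$. By the proof of Theorem 4, a model with zero weights needs at least $\frac12\log_2(1/(2\varepsilon))$ pairs. Table I compares the two sizes. The errors are evaluated from (10) and rounded up.

TABLE I
SIZES OF MONOTONE LINEAR MODELS OF $4x+x^2$

| Accuracy $\varepsilon$ | Weighted pairs that suffice | Lower bound for zero-weight pairs |
|---|---|---|
| $4.4\times10^{-5}$ | 4 | 7 |
| $1.3\times10^{-7}$ | 5 | 11 |
| $3.8\times10^{-12}$ | 6 | 19 |
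| $1.5\times10^{-20}$ | 7 | 33 |
| $8.8\times10^{-37}$ | 8 | 60 |

## VI. Conclusions

On a cube, each polynomial WCP satisfying Assumption 1 can be replaced by a monotone WLCP whose error decreases doubly exponentially in the number of added pairs. For nonaffine polynomial mappings this order is optimal, and ordinary complementarity pairs give only a singly exponential decrease. The modeling advantage that Potra found for the Fisher market thus extends, in approximate form, to all strongly monotone nonaffine polynomial mappings.

The doubly exponential rate can fail without strong monotonicity, and the size cannot be polynomial in the dimension in general. We leave open whether every polynomial mapping that is merely monotone has models of size polylogarithmic in $1/\varepsilon$.
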